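# What Zero Flux Measures: A Dimension-Free Entropy Inequality at the Midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Two discrete distributions are equal exactly when the probability fluxes of their flow matching bridge vanish at the midpoint. Measured fluxes are never exactly zero, so in high dimensions one needs to know what a small flux implies. We prove that if one distribution has no Lee–Yang zeros near the origin, then the Zero Flux discrepancy dominates the relative entropy between the two after a fixed amount of noise. The other distribution is arbitrary, and the constants do not depend on the dimension. The proof constructs a Markov kernel that removes the correlated reference from the midpoint exactly and turns the flux into a discrete score. For mixing hidden Markov references we also prove a reverse bound, and for Markov chains we obtain equivalence with the full relative entropy. Zero-freeness is necessary for exchangeable binary references. For well-separated mixtures, where it fails, the inequality still holds up to an exponentially small term.

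## 1 Introduction

A discrepancy between distributions is usually reported as a number, and a small number is read as evidence of closeness. In high dimensions this reading requires an inequality whose constants do not deteriorate with the dimension. For the Fisher divergence, the logarithmic Sobolev inequality plays this role: a condition on the reference alone gives control of the relative entropy of every alternative.

Midpoint criteria compare distributions through a flow matching field at a single time (Wang et al., 2026a; Shlenskii et al., 2026). Wang et al. (2026c) built the discrete version, Zero Flux, and proved that it vanishes only for identical endpoints. They use its size to track distribution shifts and its coordinate terms to locate them. Both uses call for an analogue of the logarithmic Sobolev inequality.

The obstacle is that the midpoint hides each endpoint under noise drawn from the other one. This noise is as correlated as the data, and the usual tensorization arguments do not apply to it. Undoing it one interaction order at a time, as in the proof of identifiability, produces signed sums whose size grows with the order.

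We show that this deconvolution can be carried out by a Markov kernel. Formally, one divides by the square of the generating polynomial of the reference. If that polynomial has no zeros near the origin, the division becomes a positive operation after a fixed amount of noise, in every dimension. Jensen's inequality and data processing then apply.

**Contributions.** We prove a dimension-free entropy inequality for Zero Flux against arbitrary alternatives, with local versions that justify its coordinate decomposition (Theorem 3.2). For mixing hidden Markov references, we place the discrepancy between two masked relative entropies (Theorem 4.1 and Corollary 4.3). For exchangeable binary references, we show that the zero-free radius determines the admissible noise level up to an absolute factor (Theorem 5.1). Finally, we extend the inequality to separated mixtures, where discrepancies based on local scores miss the mixture weights (Theorem 5.3).

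## 2 Background

Let $\mathcal V$ be an alphabet of size $q\ge2$, and let $U$ be the uniform distribution on $\mathcal V^d$. We write $P_A$ for the marginal of $P$ on $A\subseteq[d]$, and $\mathbf x^{-i}$ for $\mathbf x$ without coordinate $i$. Logarithms are natural.

### 2.1 Zero Flux Discrepancy

Draw $\mathbf X_0\sim P_0$ and $\mathbf X_1\sim P_1$ independently. The midpoint $\mathbf Z$ of the discrete bridge (Gat et al., 2024) takes each coordinate from $\mathbf X_0$ or $\mathbf X_1$ according to an independent fair coin. We denote its law by $P_0\circ P_1$. Following Wang et al. (2026c), the normalized flux is

$$F_i(\mathbf z,v)=2\big[\mathbb P(X_1^i=v\mid\mathbf Z=\mathbf z)-\mathbb P(X_0^i=v\mid\mathbf Z=\mathbf z)\big],\qquad v\ne z_i .$$

We put $F_i(\mathbf z,z_i)=0$. The coordinate contributions and the discrepancy are

$$D_i^*=\mathbb E\sum_{v}F_i(\mathbf Z,v)^2,\qquad D^*=D^*(P_0,P_1)=\sum_{i=1}^dD_i^* .$$

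We call $P_0$ the reference. Since $D^*$ is symmetric, either endpoint may take this role.

### 2.2 Noise, Masking and Zero-Freeness

The midpoint damps interactions of high order. If $P_0$ is uniform on $\{0,1\}^d$ and $P_1$ is uniform on the strings of even parity, then $D^*=4d/(4^d-1)$, whereas $\mathrm{KL}(P_1\|P_0)=\log2$. A dimension-free bound for all $P_1$ must therefore smooth the endpoints.

We use the two standard corruptions of discrete diffusion. The *noise kernel* $T_\rho$ independently keeps each coordinate with probability $\rho$ and otherwise resamples it uniformly. The *masked relative entropy* is

$$M_\lambda=\mathbb E_S\,\mathrm{KL}(P_{1,S}\|P_{0,S}),$$

where $S$ contains each coordinate independently with probability $\lambda$.

Let $\mathcal W=\{w\in\mathbb C^{\mathcal V}:\sum_vw(v)=0\}$, with the maximum norm.

**Definition 2.1 (Zero-Free Distribution).** The generating polynomial of $P$ is

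$$f_P(\zeta)=\mathbb E_{\mathbf X\sim P}\prod_{i=1}^d\big(1+\zeta_i(X^i)\big),\qquad\zeta\in\mathcal W^d .$$

For $0<r\le1$, we call $P$ *$r$-zero-free* if $f_P(\zeta)\ne0$ whenever $\max_i\|\zeta_i\|<r$.

Up to normalization, $f_P$ is the partition function of $P$ in a complex external field. Every distribution is $r$-zero-free for some $r$. A radius independent of $d$ expresses the absence of a phase transition in the sense of Yang and Lee (1952). Product distributions have $r=1$, and hidden Markov models are treated in Section 4.2.

Ising models give further examples. Suppose the real couplings satisfy $\sum_{j\ne i}|a_{ij}|\le1-\delta$ for all $i$, with $0<\delta<1$. Barvinok and Barvinok (2021, Theorem 1.1) show that

$$\sum_{\mathbf x\in\{\pm1\}^d}\exp\Big(\sum_{i<j}a_{ij}x_ix_j+\sum_ib_ix_i\Big)\ne0\qquad\text{whenever all }|\operatorname{Im}b_i|\le\delta^2/10 .$$

For $x=\pm1$, the factor $1+\zeta x$ is proportional to $e^{x\operatorname{artanh}\zeta}$. Hence these models, with any real fields, are $\tanh(\delta^2/10)$-zero-free.

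## 3 Zero Flux Entropy Inequality

We first remove the reference from the midpoint. The entropy inequality then reduces to a comparison with the uniform distribution.

### 3.1 Decorrelating the Midpoint

**Proposition 3.1 (Decorrelation Kernel).** Let $P_0$ be $r$-zero-free and $0<\sigma\le r/(16q)$. There is a Markov kernel $K$ on $\mathcal V^d$, depending only on $P_0$ and $\sigma$, with the following properties. For any $P_1$, draw $\mathbf Y\sim K(\mathbf Z,\cdot)$ and let $N$ be its law.

1. **Flux as a score:** for all $i$ and $v$,
$$\mathbb P(Y^i=v\mid\mathbf Y^{-i})=\frac1q+\sigma\,\mathbb E\big[F_i(\mathbf Z,v)\mid\mathbf Y^{-i}\big].\tag{1}$$
2. **Recovery:** $N\circ(P_0T_\sigma)=P_1T_{\sigma/2}$.
3. **Locality:** $N_A$ is determined by $P_{0,A}$, $P_{1,A}$ and $\sigma$.

The proof is in Appendix B. When $P_1=P_0$, the vector $\mathbf Y$ is exactly uniform, even though $\mathbf Z$ is correlated. In general, (1) says that the flux determines how far each conditional distribution of $\mathbf Y$ is from uniform. The main difficulty is the positivity of $K$, which comes from Lemma A.2.

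### 3.2 Global Comparison and Local Certificates

**Theorem 3.2 (Zero Flux Entropy Inequality).** Let $P_0$ be $r$-zero-free and $0<\rho\le r/(32q)$. The following hold for every distribution $P_1$ and every $A\subseteq[d]$.

1. **Global comparison:**
$$\mathrm{KL}(P_1T_\rho\,\|\,P_0T_\rho)\le4q\rho^2\,D^*(P_0,P_1).\tag{2}$$
2. **Agreement on a block:**
$$\mathrm{KL}(P_{1,A}T_\rho\,\|\,P_{0,A}T_\rho)\le4q\rho^2\sum_{i\in A}D_i^* .$$
3. **Reconstruction from a block:** there is a distribution $R_A$, determined by $P_0$, $P_{1,A}$ and $\rho$, such that
$$\mathrm{KL}(P_1T_\rho\,\|\,R_A)\le4q\rho^2\sum_{i\notin A}D_i^* .$$

The proof is in Appendix B. Parts 2 and 3 give the coordinate decomposition a precise meaning. A block with small total contribution has nearly the same joint law under both noisy endpoints. If a block carries almost all of the discrepancy, then observing $P_1$ on that block suffices to reconstruct all of $P_1T_\rho$ from the reference. Neither statement requires independence between the block and its complement.

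**Remark 3.3.** Any upper confidence bound on $D^*$, such as that of Wang et al. (2026c, Theorem 5.1), becomes an entropy certificate through (2). The inequality also transfers to Zero Flow with coordinate-wise one-hot encoding. The one-hot midpoint reveals the unordered pairs $\{X_0^i,X_1^i\}$, and given these, $\mathbf Z$ is independent of the endpoints. Jensen's inequality therefore gives $D^*\le4\,\mathbb E\|\mathbf v_{0.5}\|_2^2$ for the midpoint velocity $\mathbf v_{0.5}$.

## 4 A Two-Sided Comparison with Relative Entropy

We now restate the lower bound in terms of masking and prove an upper bound of the same form.

### 4.1 Masked Relative Entropy

Call $P_0$ *$b$-positive* if $P_0(X^i=v\mid\mathbf X^{-i})\ge b>0$ for all $i$ and $v$. Say that $P_0$ has *pair susceptibility at most $\kappa$* if

$$\operatorname{Var}\sum_i\phi_i(x_i,x_i')\le\kappa\sum_i\|\phi_i\|_\infty^2$$

for all real functions $\phi_i$, under every law proportional to $P_0(\mathbf x)P_0(\mathbf x')\prod_i\omega_i(x_i,x_i')$ with $\omega_i\ge0$.

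**Theorem 4.1 (Two-Sided Comparison).** Let $P_1$ be arbitrary.

1. If $P_0$ is $r$-zero-free and $b$-positive, and $0<\lambda\le br^2/(32q)^2$, then
$$D^*\ge\frac b{4q\lambda}\,M_\lambda .$$
2. If $P_0$ has pair susceptibility at most $\kappa$, and $1/2<\lambda\le1$, then
$$D^*\le\frac{8(\kappa+1)}{(2\lambda-1)^2}\,M_\lambda .$$

The proof is in Appendix C. Under these conditions, Zero Flux lies between the relative entropies visible on two random constant fractions of the coordinates.

### 4.2 Markov and Hidden Markov References

In a hidden Markov model (HMM), the coordinates are independent given a finite-state Markov chain $H_1,\dots,H_d$, and $X^i$ depends only on $H_i$. We call it *$\gamma$-mixing* if the kernel $Q_i$ from $H_{i-1}$ to $H_i$ satisfies

$$\gamma\,\nu_i(h')\le Q_i(h,h')\le\gamma^{-1}\nu_i(h')$$

for some probability vector $\nu_i$. The kernels and emissions may vary with $i$, and the number of hidden states is unrestricted.

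**Proposition 4.2 (Hidden Markov References).** A $\gamma$-mixing HMM is $(\gamma/6)$-zero-free and has pair susceptibility at most $4/\gamma^4$. If all its univariate marginal probabilities are at least $b_0>0$, it is $\gamma^4b_0$-positive.

**Corollary 4.3 (Equivalence with Relative Entropy).** Let $P_0$ satisfy all the hypotheses of Proposition 4.2, and write $\mathrm{KL}=\mathrm{KL}(P_1\|P_0)$. There are $a,c,C,\lambda>0$, depending only on $(\gamma,b_0,q)$, such that:

1. For every $P_1$, we have $cM_\lambda\le D^*\le CM_{3/4}$.
2. If $P_0$ is a Markov chain and $P_1$ is any Markov chain of order $m\ge1$, then $c\lambda^{m+1}\,\mathrm{KL}\le D^*\le C\,\mathrm{KL}$.
3. If $P_1$ is also a $\gamma$-mixing HMM, then $c\,(\mathrm{KL}/d)^a\le D^*/d\le C\,\mathrm{KL}/d$.

Both results are proved in Appendix C. Part 1 covers the Markov and HMM contamination experiments of Wang et al. (2026c), at every sequence length and for every contaminating distribution. Parts 2 and 3 involve no smoothing.

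## 5 Phase Transitions and Multimodal References

We next ask whether zero-freeness is needed, and what remains true without it.

### 5.1 Necessity of Zero-Freeness

**Theorem 5.1 (Converse).** Let $P_0$ be exchangeable and $b$-positive on $\{\pm1\}^d$. Suppose that, for some $\rho\in(0,1]$ and $0<C\le b2^d$,

$$\mathrm{KL}(P_1T_\rho\|P_0T_\rho)\le C\,D^*(P_0,P_1)\qquad\text{for all }P_1.\tag{3}$$

Then $P_0$ is $(10^{-6}\rho)$-zero-free.

The proof is in Appendix D. For these references, Theorems 3.2 and 5.1 show that the largest admissible $\rho$ and the zero-free radius agree up to absolute factors. This remains true when $C$ is allowed to grow like $2^d$.

**Corollary 5.2 (Curie–Weiss Threshold).** Let $P_0(\mathbf x)\propto\exp(\frac\beta d\sum_{i<j}x_ix_j)$ with $\beta>0$ fixed. Then (3) holds for all $d$, with $\rho$ and $C$ independent of $d$, if and only if $\beta<1$.

### 5.2 Separated Mixtures

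Call $\mu_1,\dots,\mu_k$ *$B$-separated* if there are statistics $\ell_a(\mathbf x)=\frac1d\sum_i\phi_{a,i}(x_i)$ such that

$$|\phi_{a,i}|\le B,\qquad\sum_a\ell_a\equiv1,\qquad\mathbb E_{\mu_{a'}}\ell_a=\mathbf 1\{a=a'\}.$$

This is a quantitative form of affine independence of the univariate marginals. Two components are $(1+1/\tau)$-separated if their univariate marginals are at average total variation distance $\tau$.

**Theorem 5.3 (Multimodal References).** Let $P_0=\sum_{a=1}^k\pi_a\mu_a$, with $k\ge2$ and $\pi_a\ge\pi_*>0$. Suppose the components are $r$-zero-free and $B$-separated. There are $c,C>0$, depending only on $(q,r,k,\pi_*,B)$, such that

$$\mathrm{KL}(P_1T_\rho\|P_0T_\rho)\le C\big(D^*(P_0,P_1)+e^{-cd}\big)$$

for every $P_1$ and every $0<\rho\le r/(32q)$.

The proof is in Appendix E. The alternative is not assumed to be a mixture. The proof shows that a small flux forces it to have the same modes as $P_0$, with nearly the same weights.

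The additive term cannot be dropped. The equal mixture of $\mathrm{Bernoulli}(1/4)^{\otimes d}$ and $\mathrm{Bernoulli}(3/4)^{\otimes d}$ is exchangeable and $1/4$-positive. Its zero-free radius tends to zero by Lemma A.3, so Theorem 5.1 excludes (3) with fixed $\rho$ and $C$.

## 6 Related Work

**Flow-Based Comparison.** Midpoint identifiability is due to Wang et al. (2026a) and Shlenskii et al. (2026) in Euclidean space, and to Wang et al. (2026c) on discrete spaces. The closest quantitative result is the bound $W_1^2\le\mathrm{ZFD}$ of Wang et al. (2026b). Their discrepancy integrates the flux over the whole time interval, and the bound follows from the continuity equation. That argument gives no information about a single time. English et al. (2026) obtain minimax testing rates from mirrored marginals away from the midpoint.

**Mode Blindness.** Local scores can miss the weights of separated modes (Wenliang and Kanagawa, 2020), and their statistical efficiency is governed by isoperimetry (Koehler et al., 2023). Masked prediction from large contexts has the same weakness (Cai and Shi, 2026). Theorem 5.3 shows that Zero Flux needs no isoperimetric inequality for the mixture.

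**Recombination and Decorrelation.** The operation $\circ$ is the uniform crossover product of recombination models. Caputo and Sinclair (2018) study its entropy production relative to product measures. Bresler et al. (2023) turn one particular dependent random graph into an independent one while approximately preserving a planted signal. Proposition 3.1 concerns a different way of combining signal and noise. It is exact and covers every zero-free reference, but makes no claim of computational efficiency.

**Zeros of Polynomials.** Taking the multi-affine part of a polynomial is known to preserve stability in a half-plane; see Borcea and Brändén (2009). Lemma A.2 treats holomorphic functions on a polydisc, as needed for $f_{P_0}^{-2}$. Its proof tracks logarithmic derivatives one variable at a time, in the spirit of the barrier method of Marcus et al. (2015). The Schwarz–Pick step is the one familiar from Bohr's inequality.

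## 7 Conclusions

A small midpoint flux certifies closeness in relative entropy after noise, uniformly in the dimension, once one endpoint is zero-free. The certificate localizes to blocks of coordinates and extends to separated mixtures. These are population statements, and their constants depend on the alphabet size. We have proved necessity only for exchangeable binary references. A characterization for general references remains open.

## Appendix A: Generating Polynomials

Put $\chi_{\mathbf x}(\zeta)=\prod_i(1+\zeta_i(x_i))$, and let $f_\mu=\sum_{\mathbf x}\mu(\mathbf x)\chi_{\mathbf x}$ for any complex measure $\mu$. This polynomial is *multi-affine*, meaning affine in each block $\zeta_i$. With $e_a=q\mathbf 1_{\{a\}}-1\in\mathcal W$, we have

$$\mu(\mathbf y)=q^{-d}f_\mu(e_{y_1},\dots,e_{y_d}).\tag{4}$$

Measures and multi-affine polynomials both form spaces of dimension $q^d$, so $\mu\mapsto f_\mu$ is a bijection between them. The total mass is $f_\mu(0)$, and setting $\zeta_i=0$ marginalizes coordinate $i$.

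Let $\partial_{i,w}$ be the derivative in block $i$ along $w\in\mathcal W$, and let $\mathbb B_R$ be the open ball of radius $R$ in $\mathcal W$. For $G$ holomorphic near $0$, let $\langle G\rangle$ be the multi-affine part of its Taylor series.

The discarded terms form an ideal, so $\langle G_1G_2\rangle=\langle\langle G_1\rangle G_2\rangle$. The bracket commutes with dilations and with setting a block to zero. On $\{\zeta_i=0\}$ it also commutes with $\partial_{i,w}$. Averaging over the independent coins gives

$$f_{\mu T_\rho}(\zeta)=f_\mu(\rho\zeta),\qquad\mathbb E[\chi_{\mathbf Z}(2\zeta)\mid\mathbf X_0,\mathbf X_1]=\langle\chi_{\mathbf X_0}\chi_{\mathbf X_1}\rangle(\zeta),\qquad f_{\mu\circ\nu}(2\zeta)=\langle f_\mu f_\nu\rangle(\zeta).\tag{5}$$

**Lemma A.1 (Logarithmic derivatives).** If $P$ is $r$-zero-free and $0<R<r$, then $|\partial_{i,w}f_P/f_P|\le\|w\|/(r-R)$ on $\mathbb B_R^d$.

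*Proof.* Replacing $\zeta_i$ by $\zeta_i+tw$ multiplies $f_P$ by $1+t\,\partial_{i,w}f_P/f_P$. This factor is nonzero whenever $|t|\,\|w\|\le r-R$. ∎

**Lemma A.2 (The multi-affine part stays zero-free).** Let $G$ be holomorphic and nowhere zero on $\mathbb B_R^d$. Suppose $|\partial_{i,w}G/G|\le L\|w\|$ there for all $i$ and $w$, where $L>0$. Then

$$\langle G\rangle(\zeta)\ne0\qquad\text{whenever}\qquad\max_i\|\zeta_i\|\le s:=\frac R{2+RL}.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Note that $1-sL=2s/R>0$. Fix $u\in\mathcal W$ with $\|u\|\le s$, and put $\psi=\partial_{1,u}G/G$, so that $|\psi|\le sL$. For $\zeta'\in\mathbb B_R^{d-1}$ define

$$\widetilde G(\zeta')=G(0,\zeta')+\partial_{1,u}G(0,\zeta')=G(0,\zeta')\big(1+\psi(0,\zeta')\big).$$

Then $\widetilde G$ has no zeros, and $\langle G\rangle(u,\zeta')=\langle\widetilde G\rangle(\zeta')$. It suffices to show that $\widetilde G$ satisfies the derivative bound with the same $L$.

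Fix $j>1$ and $\|w\|=1$, and put $\phi=\partial_{j,w}G/G$. Mixed derivatives of $\log G$ commute, so $\partial_{j,w}\psi=\partial_{1,u}\phi$. Hence

$$\frac{\partial_{j,w}\widetilde G}{\widetilde G}(\zeta')=\Big(\phi+\frac{\partial_{1,u}\phi}{1+\psi}\Big)(0,\zeta').$$

The function $t\mapsto\phi(tu,\zeta')$ is holomorphic and bounded by $L$ on $|t|<R/s$. The Schwarz–Pick lemma gives, at $(0,\zeta')$,

$$|\partial_{1,u}\phi|\le\frac sR\cdot\frac{L^2-|\phi|^2}L\le\frac{2s}R\,(L-|\phi|)=(1-sL)(L-|\phi|).$$

Since $|1+\psi|\ge1-sL$, we conclude that $|\partial_{j,w}\widetilde G/\widetilde G|\le|\phi|+(L-|\phi|)=L$. ∎

**Lemma A.3 (Concentration).** Let $P$ be $r$-zero-free. Let $\ell=\frac1d\sum_i\phi_i(X^i)$, where the $\phi_i$ are real, $|\phi_i|\le B$ and $B\ge1$. Put $t_0=r/(8B)$. Then, for $0<\eta\le1$,

$$\operatorname{Var}_P\ell\le\frac2{t_0^2d},\qquad P(|\ell-\mathbb E\ell|>\eta)\le2e^{-\eta^2t_0^2d/8}.$$

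*Proof.* For complex $|t|\le t_0$ we have $|e^{t\phi_i}-1|\le r/7$. Write $e^{t\phi_i}=c_i(1+\zeta_i)$, where $c_i$ is the uniform average of $e^{t\phi_i}$. Then $\zeta_i\in\mathcal W$, $\|\zeta_i\|\le r/3$ and $|\log c_i|\le1/6$.

Integrating Lemma A.1 with $R=r/2$ along the segment from $0$ gives $|\log f_P(\zeta)|\le2d/3$. Thus $\Lambda(t)=\log\mathbb Ee^{td\ell}$ is holomorphic, and $|\Lambda|\le d$ on $|t|\le t_0$. Its $n$-th Taylor coefficient is at most $d/t_0^n$ in modulus.

The case $n=2$ gives the variance bound. Summing over $n\ge2$ gives $|\Lambda(t)-t\Lambda'(0)|\le2dt^2/t_0^2$ for real $|t|\le t_0/2$. Chernoff's bound with $t=\pm\eta t_0^2/4$ gives the tail bound. ∎

## Appendix B: Proofs for the Entropy Inequality

Let $\Delta_{i,v}=\mathbf 1\{X_1^i=v\}-\mathbf 1\{X_0^i=v\}$ and $\Xi_{i,v}=2\Delta_{i,v}\mathbf 1\{Z^i\ne v\}$. Then $F_i(\mathbf Z,v)=\mathbb E[\Xi_{i,v}\mid\mathbf Z]$. Given the endpoints and $\mathbf Z^{-i}$, if $\Delta_{i,v}\ne0$ then $Z^i\ne v$ with probability $1/2$. Therefore

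$$\mathbb E[\Delta_{i,v}\mid\mathbf Z^{-i}]=\mathbb E[F_i(\mathbf Z,v)\mid\mathbf Z^{-i}].\tag{6}$$

### B.1 Proof of Proposition 3.1

Write $f_0,f_1$ for the generating polynomials of $P_0,P_1$.

**Step 1: construction and positivity.** Put

$$G_{\mathbf z}(\zeta)=f_0(\zeta)^{-2}\chi_{\mathbf z}(2\zeta),$$

and let $K(\mathbf z,\cdot)$ be the measure with generating polynomial $\langle G_{\mathbf z}\rangle(\sigma\zeta)$. It has total mass one.

Take $R=r/4$. On $\mathbb B_R^d$, the function $G_{\mathbf z}$ is holomorphic and nonzero. For $\|w\|=1$, Lemma A.1 gives

$$\Big|\frac{\partial_{i,w}G_{\mathbf z}}{G_{\mathbf z}}\Big|\le\frac2{r-R}+\frac2{1-2R}\le\frac{20}{3r}.$$

Lemma A.2 applies with $s=3r/44$, and $\|\sigma e_a\|\le r/16<s$. So the real polynomial

$$t\mapsto\langle G_{\mathbf z}\rangle(te_{y_1},\dots,te_{y_d})$$

has no zero on $[0,\sigma]$. It equals $1$ at $t=0$, hence is positive at $t=\sigma$. By (4), $K(\mathbf z,\mathbf y)>0$, so $K$ is a Markov kernel.

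**Step 2: the law of $\mathbf Y$.** By (5),

$$\mathbb E[\chi_{\mathbf Y}(\zeta)\mid\mathbf X_0,\mathbf X_1]=\big\langle\chi_{\mathbf X_0}\chi_{\mathbf X_1}/f_0^2\big\rangle(\sigma\zeta).\tag{7}$$

Averaging over the independent endpoints gives

$$f_N(\zeta)=\langle f_1/f_0\rangle(\sigma\zeta).\tag{8}$$

Setting $\zeta_i=0$ for $i\notin A$ proves locality. By (5) and (8), the generating polynomial of $N\circ(P_0T_\sigma)$ is

$$\langle(f_1/f_0)f_0\rangle(\sigma\zeta/2)=f_1(\sigma\zeta/2).$$

This proves recovery.

**Step 3: the score identity.** Fix $i$ and $w\in\mathcal W$, and restrict to $\zeta_i=0$. There we have $\partial_{i,w}\chi_{\mathbf x}=w(x_i)\chi_{\mathbf x}$. Differentiating (8) and then using (7) gives

$$\begin{aligned}\mathbb E[w(Y^i)\chi_{\mathbf Y}(\zeta)]&=\sigma\Big\langle\frac{f_0\,\partial_{i,w}f_1-f_1\,\partial_{i,w}f_0}{f_0^2}\Big\rangle(\sigma\zeta)\\&=\sigma\,\mathbb E\big[(w(X_1^i)-w(X_0^i))\,\chi_{\mathbf Y}(\zeta)\big].\end{aligned}$$

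Take $w=\mathbf 1_{\{v\}}-1/q$, and $\zeta_j=e_{y_j}$ for $j\ne i$. Then $\chi_{\mathbf Y}(\zeta)=q^{d-1}\mathbf 1\{\mathbf Y^{-i}=\mathbf y^{-i}\}$, so

$$\mathbb P(Y^i=v\mid\mathbf Y^{-i})-1/q=\sigma\,\mathbb E[\Delta_{i,v}\mid\mathbf Y^{-i}].$$

When $\zeta_i=0$, the function $G_{\mathbf z}$ does not involve $z_i$. Thus $\mathbf Y^{-i}$ depends on $(\mathbf X_0,\mathbf X_1,\mathbf Z)$ only through $\mathbf Z^{-i}$, and (6) yields (1). ∎

### B.2 Proof of Theorem 3.2

Apply Proposition 3.1 with $\sigma=2\rho$, and let $\mathsf H$ denote Shannon entropy. The bound $\mathrm{KL}\le\chi^2$, identity (1) and Jensen's inequality give

$$\log q-\mathsf H(Y^i\mid\mathbf Y^{-i})\le q\,\mathbb E\sum_v\big(\mathbb P(Y^i=v\mid\mathbf Y^{-i})-1/q\big)^2\le q\sigma^2D_i^* .$$

As in Han's inequality, we use the chain rule and the fact that conditioning reduces entropy:

$$\begin{aligned}\mathrm{KL}(N_A\|U_A)&=\sum_{i\in A}\big(\log q-\mathsf H(Y^i\mid\mathbf Y^{A\cap[i-1]})\big)\le q\sigma^2\sum_{i\in A}D_i^*,\\\mathrm{KL}(N\|N_A\otimes U_{A^c})&=\sum_{i\notin A}\big(\log q-\mathsf H(Y^i\mid\mathbf Y^{A\cup[i-1]})\big)\le q\sigma^2\sum_{i\notin A}D_i^* .\end{aligned}$$

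The map $\mu\mapsto\mu\circ(P_{0,A}T_\sigma)$ is given by a Markov kernel. It sends $N_A$ to $P_{1,A}T_\rho$, by recovery, and $U_A$ to $P_{0,A}T_\rho$. Data processing in the first line proves part 2, and $A=[d]$ gives part 1.

For part 3, put $R_A=(N_A\otimes U_{A^c})\circ(P_0T_\sigma)$ and apply data processing in the second line. By locality, $R_A$ depends on $P_1$ only through $P_{1,A}$. ∎

## Appendix C: Proofs for the Two-Sided Comparison

For distributions $\nu,\pi$ on $\mathcal V$ with $\min_v\pi(v)\ge b$, we use

$$2\,\mathrm{TV}(\nu,\pi)^2\le\mathrm{KL}(\nu\|\pi)\le\frac{\|\nu-\pi\|_2^2}b\le\frac2b\,\mathrm{TV}(\nu,\pi)^2.\tag{9}$$

The first inequality is Pinsker's and needs no assumption on $\pi$.

### C.1 Proof of Theorem 4.1

**Lower bound.** Put $\rho=\sqrt{\lambda/b}$. For $\nu,\pi$ as in (9),

$$\lambda\,\mathrm{KL}(\nu\|\pi)\le2\rho^2\,\mathrm{TV}(\nu,\pi)^2\le\mathrm{KL}(\nu T_\rho\|\pi T_\rho).\tag{10}$$

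The left side is the relative entropy after an erasure channel that keeps its input with probability $\lambda$. We tensorize (10) by the usual argument for less noisy channels (Polyanskiy and Wu, 2017).

Start with erasure channels on all coordinates, and replace them by $T_\rho$ one at a time. At coordinate $i$, apply the chain rule, conditioning on all the other outputs. Under $P_0$, the conditional law of $X^i$ is bounded below by $b$. By (10), the replacement cannot decrease the relative entropy. Hence

$$M_\lambda\le\mathrm{KL}(P_1T_\rho\|P_0T_\rho)\le(4q\lambda/b)\,D^*,$$

where the last step is (2).

**Upper bound.** We may assume $M_\lambda<\infty$. Put $\alpha=\lambda-1/2$. Draw independent $\xi_i\in\{0,1,2\}$ with respective probabilities $1-\lambda$, $1/2$ and $\alpha$. Set $Z^i=X_1^i$ if $\xi_i=1$, and $Z^i=X_0^i$ otherwise.

Let $S=\{i:\xi_i\ne0\}$ and $O=(\xi,\mathbf X_0,\mathbf X_1^S)$. Write $\mathbb P_1$ for this model, and $\mathbb P_0$ for the same model with $\mathbf X_1\sim P_0$. The relative entropy between the two laws of $O$ is $M_\lambda$, and $\mathbf Z$ is a function of $O$. Let $\mathcal K(\mathbf z)$ be the relative entropy between the conditional laws of $O$ given $\mathbf Z=\mathbf z$. The chain rule gives $\mathbb E_1\mathcal K(\mathbf Z)\le M_\lambda$.

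Fix $\mathbf z$ with $\mathbb P_1(\mathbf Z=\mathbf z)>0$, and put $\Phi=\sum_{i,v}F_i(\mathbf z,v)^2$. Consider the function of $O$ given by

$$V=\sum_i\Big(\alpha^{-1}\mathbf 1\{\xi_i=2\}F_i(\mathbf z,X_1^i)-2F_i(\mathbf z,X_0^i)\Big).$$

Given $\mathbf Z=\mathbf z$ and $X_1^i=v\ne z_i$, the event $\xi_i=2$ has probability $2\alpha$ in either model. Thus $\mathbb E_1[V\mid\mathbf z]=\Phi$. Exchanging the endpoints shows that $\mathbb E_0[V\mid\mathbf z]=0$.

On $\{\mathbf Z=\mathbf z\}$, at most one of the two terms in the $i$-th summand is nonzero. That summand is therefore bounded by $\alpha^{-1}\max_v|F_i(\mathbf z,v)|$.

Tilt $\mathbb P_0(\cdot\mid\mathbf Z=\mathbf z)$ by $e^{\theta V}$, with $\theta\in\mathbb R$. The endpoints then have a law of the form used to define pair susceptibility. Given the endpoints, the $\xi_i$ are independent, and each depends only on $(X_0^i,X_1^i)$. By the law of total variance, the tilted variance of $V$ is at most $c\Phi$, where $c=(\kappa+1)/\alpha^2$. Integrating twice in $\theta$ gives

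$$\log\mathbb E_0[e^{\theta V}\mid\mathbf z]\le c\theta^2\Phi/2 .$$

The variational formula for relative entropy, used as in Bobkov and Götze (1999), yields $\mathcal K(\mathbf z)\ge\theta\Phi-c\theta^2\Phi/2$. Take $\theta=1/c$ and average over $\mathbf z$ to obtain $D^*\le2cM_\lambda$. ∎

### C.2 Proof of Proposition 4.2

**Zero-freeness.** If all $\|\zeta_i\|<\gamma/6$, then $f_P(\zeta)=\mathbb E\prod_i(1+u_i(H_i))$ with $|u_i|<\gamma/6$. Let

$$g_i(h)=\mathbb E\Big[\prod_{j>i}(1+u_j(H_j))\,\Big|\,H_i=h\Big].$$

We show by backward induction that $g_i=c_i(1+\varepsilon_i)$, with a constant $c_i\ne0$ and $\|\varepsilon_i\|_\infty\le1/2$. This holds for $i=d$. Given the claim at $i$, write $(1+u_i)(1+\varepsilon_i)=1+\eta_i$. Then

$$m:=\|\eta_i\|_\infty\le\frac12+\frac\gamma4\le\min\Big(\frac34,\frac1{2-\gamma}\Big).$$

We have

$$g_{i-1}/c_i=\big(1+\gamma\nu_i(\eta_i)\big)+(Q_i-\gamma\nu_i)\eta_i .$$

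The first term is a constant of modulus at least $1-\gamma m>0$. The second is bounded by $(1-\gamma)m\le(1-\gamma m)/2$. This proves the claim at $i-1$. Finally, $f_P(\zeta)=c_1\mathbb E[1+\eta_1(H_1)]\ne0$.

**Pair susceptibility.** We use a standard fact from filtering (Cappé et al., 2005). Reweighting a $\gamma$-mixing chain by nonnegative single-site factors gives a Markov chain with kernels

$$\frac{Q_i(h,h')g(h')}{\sum_{h''}Q_i(h,h'')g(h'')}\ge\gamma^2\,\frac{\nu_i(h')g(h')}{\nu_i(g)},\tag{11}$$

where $g\ge0$ depends only on the factors at times $i$ and later. Each step therefore contracts total variation by a factor $1-\gamma^2$.

Two independent copies of the HMM form a $\gamma^2$-mixing HMM. After reweighting by $\prod_i\omega_i$, they still form an HMM, whose hidden kernels contract by $1-\gamma^4$. Hence

$$|\operatorname{Cov}(\phi_i,\phi_j)|\le2(1-\gamma^4)^{|i-j|}\|\phi_i\|_\infty\|\phi_j\|_\infty .$$

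Summing the geometric series gives $\kappa\le4/\gamma^4$.

**Positivity.** For $1<i<d$,

$$\mathbb P(H_i=h\mid H_j,\ j\ne i)\ge\gamma^2Q_i(H_{i-1},h)\ge\gamma^4\,\mathbb P(H_i=h).$$

For $i=1$ or $i=d$, only one factor $\gamma^2$ is lost. Given the other hidden states, $X^i$ is independent of $\mathbf X^{-i}$. Thus $\mathbb P(X^i=v\mid\mathbf X^{-i})\ge\gamma^4b_0$. ∎

### C.3 Proof of Corollary 4.3

Put $b=\gamma^4b_0$. Part 1 follows from Theorem 4.1 and Proposition 4.2. It gives the remaining upper bounds because $M_{3/4}\le\mathrm{KL}$.

For $J\subseteq[i-1]$, let

$$k_i(J)=\mathbb E_{P_1}\mathrm{KL}\big(P_1(X^i\in\cdot\mid\mathbf X^J)\,\|\,P_0(X^i\in\cdot\mid\mathbf X^J)\big).$$

The chain rule gives $\mathrm{KL}(P_{1,S}\|P_{0,S})=\sum_{i\in S}k_i(S\cap[i-1])$. With probability at least $\lambda^{m+1}$, the set $S$ contains $i$ and all its predecessors within distance $m$. Work on this event, and put $J=S\cap[i-1]$.

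In part 2 we have $k_i(J)=k_i([i-1])$, so $M_\lambda\ge\lambda^{m+1}\mathrm{KL}$. For $m=1$, this step also appears in *Joint Discrete Diffusion* (2026, Theorem A.1).

In part 3, apply (11) to the last $m$ hidden transitions. Under either model, conditioning on $\mathbf X^J$ instead of $\mathbf X^{[i-1]}$ changes the law of $X^i$ by at most $e^{-\gamma^2m}$ in total variation. The triangle inequality and (9) give

$$k_i([i-1])\le\frac2b\big(k_i(J)+8e^{-2\gamma^2m}\big).$$

Put $\varepsilon=\mathrm{KL}/d\le\log(1/b)$, which we may assume is positive. Summing over $i$ gives

$$M_\lambda/d\ge\lambda^{m+1}\big(b\varepsilon/2-8e^{-2\gamma^2m}\big).$$

Choose $m=\lceil\log(32/(b\varepsilon))/(2\gamma^2)\rceil$. The right side is then at least $\lambda^{m+1}b\varepsilon/4\ge c'\varepsilon^a$, where $a=1+\log(1/\lambda)/(2\gamma^2)$ and $c'$ depends only on $(\gamma,b_0,q)$. Part 1 completes the proof. ∎

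## Appendix D: Proofs for the Converse

### D.1 Proof of Theorem 5.1

Identify $\mathcal W$ with $\mathbb C$ through $\zeta_i(v)=\zeta_iv$. Write $f=f_{P_0}$ and $\Sigma=\sum_i\zeta_i$. Let $m_n=\mathbb E_{P_0}[X^1\cdots X^n]$ and

$$g(t)=\sum_{n=0}^dm_n\frac{t^n}{n!}.$$

The polynomial $\langle\Sigma^n/n!\rangle$ is the $n$-th elementary symmetric polynomial, so $f=\langle g(\Sigma)\rangle$.

Let $u(t)=\sum_{n=1}^du_nt^n/n!$ be the Taylor polynomial of degree $d$ of $g\log g$. Then $\langle f\log f\rangle=\langle u(\Sigma)\rangle$. This is the generating polynomial of a real signed measure $\omega$ of total mass zero.

**Step 1: a perturbation with small flux.** A $b$-positive law has full support. So $P_1=P_0+\varepsilon\omega$ is a probability distribution for small $\varepsilon>0$. Let $p=P_0\circ P_1$ and $p^0=P_0\circ P_0$, and define

$$W_i(\mathbf y)=\mathbb E\big[(X_1^i-X_0^i)\mathbf 1\{\mathbf Z^{-i}=\mathbf y\}\big].$$

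By (5), the generating polynomial of $W_i$ is, with $\zeta_i=0$,

$$\varepsilon\big\langle f\,\partial_i(f\log f)-(f\log f)\,\partial_if\big\rangle(\zeta/2)=\varepsilon\langle f\,\partial_if\rangle(\zeta/2).$$

The right side also generates $\mathbf y\mapsto\varepsilon\,\mathbb E[X_1^i\mathbf 1\{\mathbf Z^{-i}=\mathbf y\}]$ when both endpoints have law $P_0$. Hence $|W_i(\mathbf y)|\le\varepsilon p^0(\mathbf y)$, where $p^0(\mathbf y)$ is the marginal probability.

For a binary alphabet, (6) gives

$$D_i^*=\sum_{\mathbf y}\sum_{a=\pm1}\frac{W_i(\mathbf y)^2}{4p(\mathbf y,a)}.$$

Conditioning on the other coordinates of both endpoints shows that $p^0(\mathbf y,a)\ge b\,p^0(\mathbf y)$. Since $p\to p^0$ as $\varepsilon\to0$,

$$\limsup_{\varepsilon\to0}D^*/\varepsilon^2\le d/(2b).$$

**Step 2: bounds on the coefficients.** The means of $x_1\cdots x_n$ under $P_1T_\rho$ and $P_0T_\rho$ differ by $\varepsilon\rho^nu_n$. Pinsker's inequality and (3) give $\rho^{2n}u_n^2\le Cd/b\le4^d$. Thus $|u_n|\le\Gamma^d$ for all $n$, where $\Gamma=2/\rho$.

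Consider the polynomial

$$\Psi=gu'-ug'-gg'.$$

It vanishes to order at least $d$ at the origin, because $u-g\log g=O(t^{d+1})$. On $|t|=d$ we have $|g|,|g'|\le e^d$ and $|u|,|u'|\le(e\Gamma)^d$. The maximum principle for $\Psi(t)/t^d$ gives

$$|\Psi(t)|\le3\big(e^2\Gamma|t|/d\big)^d,\qquad|t|\le d.\tag{12}$$

**Step 3: counting zeros.** Put $\tau=1/(512e^4\Gamma)$ and $R_0=\tau d$. For every $s>0$,

$$\frac1{R_0}\int_{R_0}^{2R_0}\log|1-R/s|\,dR\ge-\log(8e).$$

Indeed, if $s\ge4R_0$, the integrand is at least $-\log2$. Otherwise $|1-R/s|\ge|s-R|/(4R_0)$, and the average of $\log(|s-R|/R_0)$ is at least $-1-\log2$.

Write $g(t)=\prod_j(1-t/t_j)$, with at most $d$ factors. Summing the last estimate over $s=|t_j|$ produces $R\in[R_0,2R_0]$ such that $|g|\ge(8e)^{-d}$ on $|t|=R$. By (12), $|\Psi/g^2|\le3\cdot4^{-d}$ on this circle. Moreover,

$$\Psi/g^2=(u/g)'-g'/g .$$

Integrating around the circle, the argument principle shows that $g$ has at most $3R\,4^{-d}\le3d\,4^{-d}<1$ zeros inside. So all $|t_j|>\tau d$.

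**Step 4: returning to $f$.** For $|t|\le\tau d/2$ we now have $|g'/g|\le\sum_j|t-t_j|^{-1}\le2/\tau$. Apply Lemma A.2 to $g(\Sigma)$, with radius $\tau/2$ and $L=2/\tau$. It shows that $f$ has no zeros up to radius

$$\tau/6=\rho/(6144e^4)>10^{-6}\rho .\qquad∎$$

### D.2 Proof of Corollary 5.2

For $\beta<1$, Section 2.2 gives a zero-free radius independent of $d$, and Theorem 3.2 applies.

For every $\beta$, the model is exchangeable and $b$-positive with $b=1/(1+e^{2\beta})$. If (3) holds with fixed $\rho$ and $C$, then Theorem 5.1 applies for large $d$. Lemma A.3 then gives $\operatorname{Var}\sum_iX^i=O(d)$.

This is false for $\beta\ge1$. The sum $\sum_iX^i$ has a nondegenerate limit law after division by $d^{3/4}$ when $\beta=1$, and by $d$ when $\beta>1$ (Ellis and Newman, 1978). ∎

## Appendix E: Proof of Theorem 5.3

We write $\lesssim$ for inequalities up to factors depending only on $(q,r,k,\pi_*,B)$. Let $I$ be the component from which $\mathbf X_0$ is drawn. Put

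$$\eta=\frac1{100k},\qquad j_a=\mathbf 1\{I=a\},\qquad x_a=\ell_a(\mathbf X_0),\qquad y_a=\ell_a(\mathbf X_1),\qquad s_a=2\ell_a(\mathbf Z).$$

Let $\mathcal G$ be the event that $|x_a-j_a|\le\eta$ and $|s_a-x_a-y_a|\le\eta$ for all $a$. Apply Lemma A.3 to each component, and Hoeffding's inequality given the endpoints. This gives $\mathbb P(\mathcal G^c)\le4ke^{-c_0d}$, with $c_0=c_0(r,k,B)>0$. On $\mathcal G$,

$$|s_a-j_a-y_a|\le2\eta,\qquad|(y_a-x_a)-(s_a-2j_a)|\le3\eta.\tag{13}$$

Set $\delta=D^*/d+e^{-c_0d}$. It suffices to prove that $\mathrm{KL}(P_1T_\rho\|P_0T_\rho)\lesssim d\delta$.

**Step 1: regions of one-signed displacement are rare.** Let $V_a=\mathbb E[y_a-x_a\mid\mathbf Z]$. For any pair of endpoint laws,

$$V_a=\frac1{2d}\sum_{i,v}F_i(\mathbf Z,v)\big(\phi_{a,i}(v)-\phi_{a,i}(Z^i)\big).$$

By Cauchy–Schwarz,

$$(\mathbb E_{P_1}\ell_a-\mathbb E_{P_0}\ell_a)^2\le\mathbb EV_a^2\le qB^2D^*/d.\tag{14}$$

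Let $\mathcal R$ be an event determined by $\mathbf Z$, and let $\mathcal H$ be an event with $\mathbb P(\mathcal H^c)\lesssim\delta$. Suppose that $y_a-x_a\ge\eta$ throughout $\mathcal R\cap\mathcal H$, or that $y_a-x_a\le-\eta$ throughout it. Then

$$\eta\,\mathbb P(\mathcal R)\le\sqrt{\mathbb P(\mathcal R)\,\mathbb EV_a^2}+(2B+\eta)\,\mathbb P(\mathcal H^c),$$

which implies $\mathbb P(\mathcal R)\lesssim\delta$.

**Step 2: the alternative has the same modes.** By (13), Step 1 applies with $\mathcal H=\mathcal G$ to the events $\{s_a\ge2+4\eta\}$ and $\{s_a\le-4\eta\}$. On $\mathcal G$, the first occurs if $I=a$ and $y_a>1+6\eta$. The second occurs if $I\ne a$ and $y_a<-6\eta$.

The label $I$ is independent of $\mathbf X_1$, and both $\{I=a\}$ and $\{I\ne a\}$ have probability at least $\pi_*$. Therefore the event

$$\mathcal H=\mathcal G\cap\{-6\eta\le y_a\le1+6\eta\text{ for all }a\}$$

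satisfies $\mathbb P(\mathcal H^c)\lesssim\delta$.

Next take $\mathcal R=\{1+9\eta\le s_a\le2-4\eta\}$. On $\mathcal R\cap\mathcal H$, (13) forces $j_a=1$ and then $y_a-x_a\le-\eta$. So $\mathbb P(\mathcal R)\lesssim\delta$. On $\mathcal G$, the event $\mathcal R$ occurs if $I=a$ and $11\eta\le y_a\le1-6\eta$. Hence this range of $y_a$ also has probability $\lesssim\delta$.

Outside an event of probability $\lesssim\delta$, each $y_a$ is now within $11\eta$ of $0$ or $1$. Since $\sum_ay_a=1$ and $11k\eta<1$, exactly one is near $1$. Define the disjoint cells

$$\mathcal C_a=\{\mathbf x:|\ell_{a'}(\mathbf x)-\mathbf 1\{a'=a\}|\le11\eta\text{ for all }a'\},$$

and let $\mathcal C_0$ be the complement of their union. Write $P_1=\sum_{a=0}^k\tilde\pi_a\nu_a$, where $\tilde\pi_a=P_1(\mathcal C_a)$ and $\nu_a=P_1(\cdot\mid\mathcal C_a)$. Terms of weight zero are omitted. We have shown that $\tilde\pi_0\lesssim\delta$.

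**Step 3: the flux within each mode.** Fix $a\ge1$. Let $\mathcal E=\{I=a,\ \mathbf X_1\in\mathcal C_a\}$ and $\mathcal R=\{s_a>3/2\}$. By (13), these events agree on $\mathcal G\cap\{\mathbf X_1\notin\mathcal C_0\}$. With $t=\mathbb P(\mathcal E\mid\mathbf Z)$, it follows that

$$\mathbb E\min(t,1-t)\le\mathbb P(\mathcal E\triangle\mathcal R)\lesssim\delta .$$

The vector $\Xi$ of Appendix B satisfies $\|\Xi\|_2^2\le4d$ and $F=\mathbb E[\Xi\mid\mathbf Z]$. Let $F'=\mathbb E[\Xi\mid\mathbf Z,\mathcal E]$. Splitting $F$ over $\mathcal E$ and its complement gives $\|F'-F\|_2\le4\sqrt d\,(1-t)$.

Given $\mathcal E$, the endpoints are independent with laws $\mu_a$ and $\nu_a$, and $F'$ is their normalized flux. Hence

$$\pi_a\tilde\pi_aD^*(\mu_a,\nu_a)=\mathbb E\big[t\|F'\|_2^2\big]\le2D^*+32d\,\mathbb E[t(1-t)^2]\lesssim d\delta.\tag{15}$$

**Step 4: the weights.** Apply (14) to $(P_0,P_1)$ and to each pair $(\mu_{a'},\nu_{a'})$. With (15), this gives

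$$|\mathbb E_{P_1}\ell_a-\pi_a|\lesssim\sqrt\delta,\qquad\tilde\pi_{a'}\big|\mathbb E_{\nu_{a'}}\ell_a-\mathbf 1\{a'=a\}\big|\lesssim\sqrt\delta .$$

The cell $\mathcal C_0$ contributes at most $B\tilde\pi_0\le B\sqrt{\tilde\pi_0}$ in absolute value to $\mathbb E_{P_1}\ell_a$. Therefore $(\tilde\pi_a-\pi_a)^2\lesssim\delta$.

**Step 5: completion.** Write $P_0=\tilde\pi_0P_0+\sum_{a\ge1}(1-\tilde\pi_0)\pi_a\mu_a$. The log-sum inequality gives

$$\begin{aligned}\mathrm{KL}(P_1T_\rho\|P_0T_\rho)\le{}&\sum_{a\ge1}\tilde\pi_a\log\frac{\tilde\pi_a}{(1-\tilde\pi_0)\pi_a}+\sum_{a\ge1}\tilde\pi_a\,\mathrm{KL}(\nu_aT_\rho\|\mu_aT_\rho)\\&+\tilde\pi_0\,\mathrm{KL}(\nu_0T_\rho\|P_0T_\rho).\end{aligned}$$

By $\log x\le x-1$ and $-(1-x)\log(1-x)\le x$, the first term is at most $\sum_{a\ge1}(\tilde\pi_a-\pi_a)^2/\pi_a\lesssim\delta$. The second is $\lesssim d\delta$ by Theorem 3.2 and (15). Since $P_0T_\rho\ge(2q)^{-d}$ pointwise, the third is at most $\tilde\pi_0d\log(2q)\lesssim d\delta$.

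Finally, $d\delta\lesssim D^*+e^{-c_0d/2}$, which proves the theorem with $c=c_0/2$. ∎
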